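# A CONVERSE TO MINTY'S SOLVABILITY THEOREM FOR MONOTONIC EQUATIONS IN REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that $f$ is a continuous monotonic function from a reflexive Banach space $X$ into its conjugate space $Y$. Write $R$ for the range of $f$, and $R^\circ$ for the interior of the convex hull of $R$ relative to the smallest closed flat containing $R$. The "intermediate-value theorem" of Minty [4], [5], freed of its side conditions by Rockafellar [8], says that $f(x)=u$ is solvable for every $u\in R^\circ$. In infinite dimensions $R^\circ$ is often empty; this happens whenever the range is dense but $f$ is not onto. One would therefore like to replace $R^\circ$ by something larger, such as the algebraic interior.

We show that no such replacement is possible, for any operator at any point. *If $u$ is in the closure of $R$ but not in $R^\circ$, then both $R\setminus\{u\}$ and $R\cup\{u\}$ are ranges of continuous monotonic functions* (Theorem 2). So on $\overline R\setminus R^\circ$, solvability can be switched on or off at one right-hand side without affecting any other. If $f$ is the differential of a convex function, the new functions can be chosen of the same kind. If $\overline R$ has relative interior points, solvability can even be prescribed on a compact subset of $\overline R\setminus R^\circ$, subject only to the solvable set being an $F_\sigma$ (Theorem 4). We also determine all ranges with $R^\circ\neq\emptyset$, and show that every nonempty $\sigma$-compact set with a dense convex subset is a range (Theorem 3).

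The closest earlier results known to us are particular examples. Rockafellar [12, §23] gave a subdifferential with nonconvex domain. Moffat, Moursi and Wang [6] realized polygons with their open edges removed, and asked which convex or nearly convex subsets of $\mathbb R^n$ occur; Theorem 3 includes the answer. A general operator presents a difficulty absent from these examples: its range may be far from convex, and the operator has no potential that could be modified.

The truncations of §3 come from Fitzpatrick and Phelps [2]. Taking the maximum of two convex functions, as we do in §4, is the device of Rockafellar's example. The removal of points was suggested by the negligibility theorems of Klee [3] and Bessaga [1], in which monotonicity plays no part.

**2. Preliminaries.** Scalars are real; the complex case follows by taking real parts. As in [5], $K[S]$ is the convex hull of $S$, flats are closed, and $\theta$ is the zero vector. The notation $S^\circ$ will be used for arbitrary nonempty $S\subset Y$.

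A maximal monotonic set $E\subset X\times Y$ will be handled through its solution operator $T(y)=\{x:(x,y)\in E\}$. Thus "operator" means a set-valued map from $Y$ to $X$, and the range of $E$ is the domain $D(T)$. A subset of $Y$ is called a *range* if it equals $D(T)$ for a maximal monotonic $T$. It is a *variational range* if $T$ can be taken to be the subdifferential of a proper lower-semicontinuous convex function. Put
$$D_N(T)=\{y:\ \|y\|\le N,\ \ T(y)\text{ contains a vector of norm}\le N\}.$$

By Troyanski's theorem [13] and Asplund averaging, we may assume that both norms are locally uniformly convex; a Hilbert norm is left unchanged. In $Y$ this means that $y_n\to y$ whenever $\Delta(y,y_n)\to0$, where
$$\Delta(y,y')=\|y\|^2+\|y'\|^2-2\|\tfrac12(y+y')\|^2 .$$
In particular, weak convergence together with convergence of norms implies norm convergence. The differential $J:Y\to X$ of $\frac12\|y\|^2$ is a norm-preserving homeomorphism, with $\langle Jy,y\rangle=\|y\|^2$ and
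$$\langle Jy-Jy',y-y'\rangle\ge\Delta(y,y')\ge\tfrac12(\|y\|-\|y'\|)^2. \tag{1}$$

We use the following standard facts, also with $X$ and $Y$ interchanged.

(A) A monotonic $T$ is maximal if and only if $T+J$ is onto. The sum of two maximal monotonic operators is maximal if the domain of one meets the interior of the domain of the other [10].

(B) The subdifferentials are exactly the maximal monotonic operators that are cyclically monotonic [11].

(C) If $T$ is maximal, its values are closed and convex, and $\overline{D(T)}$ is convex [9]. The relation $x_n\in T(y_n)$ passes to the limit when one sequence converges in norm and the other weakly. Hence each $D_N(T)$ is closed, and every range is an $F_\sigma$.

(D) If $T$ is maximal, and $\langle x,y-y_0\rangle>0$ whenever $x\in T(y)$ and $\|y\|$ is large, then $\theta\in T(y)$ for some $y$. (Solve $\theta\in T(y)+tJ(y-y_0)$ and let $t\downarrow0$.)

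An everywhere-defined continuous monotonic function is maximal, so its range is a range in our sense. The first lemma is the converse.

LEMMA 1. *If $T$ is maximal monotonic, then $f=(T+J)^{-1}$ is a continuous monotonic function from $X$ onto $D(T)$. It is nonexpansive in Hilbert space. If $T$ is a subdifferential, $f$ is the Fréchet differential of a convex function.*

*Proof.* By (A) and (1), $f$ is everywhere defined and single-valued. If $x_n\to x$, $y_n=f(x_n)$ and $y=f(x)$, then
$$\langle x_n-x,y_n-y\rangle\ge\langle Jy_n-Jy,y_n-y\rangle.$$
By (1), the $y_n$ are bounded and $\Delta(y,y_n)\to0$. In Hilbert space the same inequality gives nonexpansiveness. If $T=\partial\varphi$, then $f$ is the subdifferential of the conjugate of $\varphi+\frac12\|\cdot\|^2$, and it is continuous. ∎

Next is the Minty–Rockafellar theorem, in the form we need.

LEMMA 2. *Let $T$ be maximal monotonic, $R=D(T)$, and $F$ the smallest flat containing $R$. For $u\in F$ the following are equivalent:*

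(a) *$u\in R^\circ$;*

(b) *for some $N$, the closure $C_N$ of $K[D_N(T)]$ is a neighborhood of $u$ in $F$;*

(c) *$R$ is a neighborhood of $u$ in $F$.*

*Proof.* Under (a), the $C_N$ cover a ball of $F$ about $u$. By Baire's theorem one of them is a neighborhood of some point $w$ of this ball. A later one also contains $2u-w$, which gives (b).

Suppose $C_N$ contains the closed ball of $F$ with center $u$ and radius $r$. Let $v\in F$ with $\|v-u\|<r$. For $0<t\le1$, solve $y_t+tJ^{-1}x_t=v$ with $x_t\in T(y_t)$. Monotonicity gives, for $a\in D_N(T)$,
$$\langle x_t,a-v\rangle\le N(N+\|v\|)+tN\|x_t\|-t\|x_t\|^2\le N(N+\|v\|)+N^2 .$$
This extends to $a\in C_N$. Since $J^{-1}x_t$ is parallel to $F$, we may take $a=u+rJ^{-1}x_t/\|x_t\|$ whenever $x_t\ne\theta$. Hence the $x_t$ are bounded, $y_t\to v$, and $v\in R$ by (C). So (b) implies (c), and (c) plainly implies (a). ∎

From now on $c(y)=\|y\|^2$.

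LEMMA 3. *For every nonempty closed $S\subset Y$ there is a convex function $h\ge c$, bounded on bounded sets, which equals $c$ exactly on $S$.*

*Proof.* Let $d$ be the distance from $S$, and $h$ the largest convex minorant of $c+d$. Then $c\le h\le c+d$. Let $y\notin S$, put $r=d(y)/2$, and let $\ell$ be the affine function supporting $c$ at $y$. We have $c(y')-\ell(y')\ge\Delta(y,y')$, so $c-\ell\ge\kappa>0$ on the sphere of radius $r$ about $y$. By convexity the same holds outside this sphere, while $d\ge r$ inside. Thus $h\ge\ell+\min(\kappa,r)$, and $h(y)>c(y)$. ∎

Such an $h$ is continuous, and its subgradients are bounded on bounded sets.

**3. A patching-theorem.** Let $T$ be maximal monotonic and take some value of norm less than $L$. Its *truncation* $T^L$ is defined by: $x\in T^L(y)$ if, for some $w$,
$$x\in T(w),\qquad \|x\|\le L,\qquad \langle x,y-w\rangle=L\|y-w\|.$$
The inverse of $T^L$ is the sum of $T^{-1}$ and the normal cone operator of the ball of radius $L$. By (A) and (D), $T^L$ is maximal and everywhere defined. It is cyclically monotonic if $T$ is. Moreover:

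(T1) if $x\in T(y)$ and $\|x\|\le L$, then $x\in T^L(y)$;

(T2) if $x\in T^L(y)$ and $\|x\|<L$, then $x\in T(y)$;

(T3) if $T(y)$ contains a vector $x_0$ with $\|x_0\|<L$, then $T^L(y)\subset T(y)$.

The first two are immediate. For the third, $0\le\langle x_0-x,y-w\rangle\le(\|x_0\|-L)\|y-w\|$ forces $w=y$.

The following theorem allows a range to be built one bounded piece at a time, with unrelated operators on different pieces.

THEOREM 1. *Let $\mathcal S$ be a family of subsets of a nonempty set $R\subset Y$, closed under finite unions, and let countably many of its members cover $R$. Suppose that for each nonempty $S\in\mathcal S$ and each $\Lambda>0$ there is a maximal monotonic $T$ such that*

(i) *$T(y)$ contains a vector of norm less than $1$ for every $y\in S$;*

(ii) *$D_\Lambda(T)\in\mathcal S$.*

*Then $R=D(U)$ for a maximal monotonic $U$, which may be required to satisfy* (i) *on one preassigned member of $\mathcal S$. If the operators $T$ are subdifferentials, so is $U$.*

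*Proof.* Let $A_1,A_2,\dots\in\mathcal S$ cover $R$, and let $S_1$ be a nonempty member containing the preassigned one. Given $S_j$, choose $T_j$ for $S_j$ and $\Lambda=8^j$, and put
$$S_{j+1}=S_j\cup A_j\cup D_{8^j}(T_j).$$
Write $G_j$ and $H_j$ for the truncations of $T_j$ at the levels $8^j$ and $1$. Define
$$U(y)=\Big\{\sum_{j\ge1}2^{-j}x_j:\ x_j\in G_j(y)\text{ for all }j,\ \ \|x_j\|\le1\text{ for all large }j\Big\}.$$
This operator is monotonic, and cyclically monotonic if the $T_j$ are. By (i) and (T1), $D(U)\supset\bigcup S_j=R$, and $U$ satisfies (i) on $S_1$. Conversely, if $y\in D(U)$, then (T2) gives $y\in D_{8^j}(T_j)$ for large $j$. Hence $D(U)=R$.

It remains to show that $U+J$ is onto. Consider
$$W_k=\sum_{j\le k}2^{-j}G_j+\sum_{j>k}2^{-j}H_j .$$
Its values are nonempty, convex and weakly compact. It is also maximal. Indeed, let $(y,x)$ be monotonically related to it, let $w\in Y$, and choose $x_t\in W_k(y+tw)$ for $t>0$. Then $\langle x_t-x,w\rangle\ge0$. A diagonal argument and (C), as $t\downarrow0$, give $x'\in W_k(y)$ with $\langle x',w\rangle\ge\langle x,w\rangle$. Since $w$ is arbitrary, $x\in W_k(y)$.

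Given $z\in X$, we can therefore write
$$z=Jy+\sum_j2^{-j}x_j,\qquad x_j\in G_j(y)\ \ (j\le k),\qquad x_j\in H_j(y)\ \ (j>k).$$
At a fixed point of $S_1$, every $W_k$ takes a value of norm at most $1$. Monotonicity then gives $\|y\|\le\rho$, with $\rho$ independent of $k$. For large $k$,
$$2^{-k}\|x_k\|\le\|z\|+\rho+1+\sum_{j<k}4^j<4^k .$$
By (T2), $y\in D_{8^k}(T_k)\subset S_{k+1}$. For $j>k$, (i) and (T3) now give $x_j\in T_j(y)$, so $x_j\in G_j(y)$ by (T1). Thus $z\in Jy+U(y)$. ∎

COROLLARY. *The union of an increasing sequence of nonempty closed convex sets is a variational range.*

*Proof.* Let $\mathcal S$ consist of the subsets of the individual convex sets, and use their normal cone operators. ∎

**4. Main theorem.** We first remove points from a range, and then add points to it.

LEMMA 4. *Let $T$ be maximal monotonic, $R=D(T)$, and $Z\subset Y$ nonempty and compact. Suppose that for all $N,\eta>0$ there are $e\in X$ and $a\in K[R]\setminus Z$ such that*
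$$\langle e,y-z\rangle\le\eta,\qquad \langle e,z-a\rangle\ge\|z-a\|\qquad(y\in D_N(T),\ z\in Z). \tag{2}$$
*Then $R\setminus Z$ is a range, and is variational if $T$ is a subdifferential.*

*Proof.* By (2), $a\notin K[Z]$, so $R\setminus Z$ is nonempty. Let $\mathcal S$ consist of the closed sets that miss $Z$ and lie in some $D_N(T)$. Countably many of these cover $R\setminus Z$. We verify the hypotheses of Theorem 1 for a nonempty $S\in\mathcal S$ with $S\subset D_N(T)$, and a number $\Lambda$.

Take $h$ for $S$ from Lemma 3, and let $m=\min_Z(h-c)>0$. Choose $\varepsilon>0$ so that the subgradients of $\varepsilon c$ on $S$, and of $\varepsilon h$ on $Z$, have norm less than $\frac12$. Choose $\eta$ with $(\Lambda+2)\eta<\varepsilon m$, and take $e,a$ as in (2). Put
$$\ell(y)=(\Lambda+2)\Big(\langle e,y\rangle-\sup_{y'\in S}\langle e,y'\rangle\Big),\qquad g=\max(\varepsilon c,\ \varepsilon h+\ell),\qquad T'=\lambda T+\partial g ,$$
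where $\lambda>0$ is small. By (A), $T'$ is maximal.

On $S$ we have $\ell\le0$, so $g$ touches its minorant $\varepsilon c$ there. This gives (i) when $\lambda N<\frac12$.

On $Z$ we have $\ell>-\varepsilon m$, so $g=\varepsilon h+\ell$ near $Z$. Write $a$ as a convex combination $\sum t_ia_i$ with $b_i\in T(a_i)$. For $z\in Z$ and $x\in T(z)$,
$$\langle x,z-a\rangle\ge\sum t_i\langle b_i,z-a_i\rangle\ge-M\|z-a\|.$$
Here $M$ is independent of $z$ and $x$, because $Z$ is compact and misses $a$. If $\lambda M\le\frac12$, every $x'\in T'(z)$ satisfies
$$\langle x',z-a\rangle\ge(\Lambda+1)\|z-a\|.$$
Thus the closed set $D_\Lambda(T')$ misses $Z$. It lies in some $D_{N'}(T)$, since $\partial g$ is bounded on bounded sets. This is (ii). ∎

Call a set $A\subset Y$ *accessible* for $T$ if, for every $\varepsilon>0$, there is an $N$ such that each point of $A$ is within $\varepsilon$ of $D_N(T)$. Accessible sets are bounded, and compact subsets of $\overline{D(T)}$ are accessible.

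To add such a set to the domain, we sum truncations of small multiples of $T$, and switch off the $j$th one near $A$. Multiplication by a cut-off function would destroy monotonicity. Instead we let the $j$th operator be evaluated at a nearby point, with a convex penalty for the displacement that vanishes for small displacements near $A$.

LEMMA 5. *Let $T$ be maximal monotonic, and let $A$ be nonempty, closed and accessible for $T$. There is a maximal monotonic $U$, which is a subdifferential if $T$ is, such that*

(a) *$D(U)\subset D(T)\cup A$;*

(b) *$A\subset D_N(U)$ for some $N$;*

(c) *every $D_\Lambda(U)$ is accessible for $T$.*

*Proof.* After subtracting a constant from $T$, assume $\theta\in T(y_0)$. Take $h$ for $A$ from Lemma 3, and put $\omega=h-c$ and $\delta_j=16^{-j}$. Choose $1\le N_1\le N_2\le\cdots$ so that every point of $A$ is within $\delta_j/2$ of a point of $D_{N_j}(T)$. Put
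$$\lambda_j=2^{-j}/N_j,\qquad \mu_k=\sum_{j\ge k}\lambda_j,$$
and define continuous convex functions on $Y\times Y$ by
$$\Theta_j(y,w)=\max\big\{4^j\|y-w\|+2^{-j}h(y),\ \ 4^j\delta_j+2^{-j}c(y)\big\}.$$
Say that $v\in U_j(y)$ if there are $w\in Y$ and $x\in\lambda_jT(w)$ with $(v,-x)\in\partial\Theta_j(y,w)$. Adding the monotonicity inequalities for $\partial\Theta_j$ and $T$ shows that $U_j$ is monotonic. In the same way it is cyclically monotonic if $T$ is.

By the formula for the subdifferential of a maximum, $v=x+\xi$, where
$$x\in s\,4^j\,(\partial\|\cdot\|)(y-w),\qquad \xi\in2^{-j}\big(s\,\partial h(y)+(1-s)\,\partial c(y)\big)\tag{3}$$
for some $s\in[0,1]$. Here $s=1$ if the first entry of the maximum is strictly larger, and $s=0$ if it is strictly smaller. In particular,
$$\|x\|\le s4^j,\qquad\langle x,y-w\rangle=\|x\|\,\|y-w\|,\qquad \|x\|=4^j\ \text{ if }\ \|y-w\|>\delta_j. \tag{4}$$
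We shall obtain $U$ as a limit of the monotonic operators
$$V_k=U_1+\dots+U_{k-1}+\mu_kT+2^{1-k}\partial h .$$

*Step 1: $V_k+J$ is onto.* Fix $z\in X$. On $Y^k$, consider the continuous convex function
$$\Phi(y,w_1,\dots,w_{k-1})=\tfrac12\|y\|^2-\langle z,y\rangle+2^{1-k}h(y)+\sum_{j<k}\Theta_j(y,w_j),$$
which tends to $+\infty$ at infinity. Add to $\partial\Phi$ the product operator
$$\mu_kT(y)\times\lambda_1T(w_1)\times\dots\times\lambda_{k-1}T(w_{k-1}),$$
which takes the value zero at $(y_0,\dots,y_0)$. The sum is maximal by (A), and has a zero by (D). This gives a point $y_k$, unique by (1), such that
$$z-Jy_k=\sum_{j<k}(x_j+\xi_j)+\mu_kb+2^{1-k}\zeta,\qquad b\in T(y_k),\quad\zeta\in\partial h(y_k). \tag{5}$$
Here $x_j\in\lambda_jT(w_j)$ and $\xi_j$ are as in (3), with $y=y_k$; they depend on $k$.

Since $\langle x_j,w_j-y_0\rangle\ge0$ and $\langle b,y_k-y_0\rangle\ge0$, the subgradient inequalities yield
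$$\langle z-Jy_k,y_k-y_0\rangle\ge\sum_{j<k}4^j\|y_k-w_j\|-h(y_0)-\sum_{j\ge1}\Theta_j(y_0,y_0),$$
and the last series converges. Let $C$ denote constants depending only on the data and on a bound for $\|z\|$. We get
$$\|y_k\|\le C,\qquad\|y_k-w_j\|\le C4^{-j},\qquad\|\xi_j\|\le C2^{-j},\qquad\|\zeta\|\le C. \tag{6}$$
As $\sum_{j<k}4^j<4^k/3$, (5) also gives
$$\|\mu_kb\|\le4^k\quad\text{for all large }k. \tag{7}$$

*Step 2: the $y_k$ converge.* Let $k$ be large and $n>k$. Use primes for the terms of (5) belonging to $y_n$. For $k\le j<n$, monotonicity of $T$ and (4) give
$$\langle x_j'-\lambda_jb,\,y_n-y_k\rangle\ge\langle x_j'-\lambda_jb,\,y_n-w_j'\rangle\ge(\|x'_j\|-\lambda_j\|b\|)\,\|y_n-w_j'\|\ge-4^k\delta_j .$$
The last step holds because $\lambda_j\|b\|\le4^k$, and either $\|y_n-w_j'\|\le\delta_j$ or $\|x_j'\|=4^j$.

Subtract the two equations (5), write $\mu_k=\lambda_k+\dots+\lambda_{n-1}+\mu_n$, and pair with $y_n-y_k$. The terms with $j<k$ are nonnegative, as is the one involving $\mu_n(b'-b)$. The remaining $\xi$ and $\zeta$ terms are $O(2^{-k})$. Hence
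$$\Delta(y_k,y_n)\le\langle Jy_k-Jy_n,y_k-y_n\rangle\le C2^{-k}. \tag{8}$$

Choose a subsequence along which $y_n\to y$ and $Jy_n\to x^*$ weakly, and $\|y_n\|\to\rho$. Letting $n$ and then $k$ tend to infinity along it, we obtain $\rho^2\le\langle x^*,y\rangle$. Thus $\|y\|=\rho$, and the subsequence converges in norm. Now (8) gives $\Delta(y_k,y)\le C2^{-k}$ for all large $k$, so the whole sequence converges.

Write $p(z)=\lim y_k$, and define
$$U(y)=\{z-Jy:\ p(z)=y\}.$$
Every point of the graph of $U$ is a norm limit, along the full sequence $k$, of points of the graphs of the $V_k$. So $U$ is monotonic, and cyclically monotonic if $T$ is. Since $U+J$ is onto, $U$ is maximal.

*Step 3: proof of* (a) *and* (c). Suppose $p(z)\notin A$. Then some large $k$ satisfies both (7) and $\omega(y_k)>2^{-k}$. For every $j\ge k$, the first entry of $\Theta_j$ is the larger at $(y_k,y_k)$, and $\|\lambda_jb\|\le4^j$. Therefore
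$$\lambda_jb+2^{-j}\zeta\in U_j(y_k)\qquad(j\ge k).$$
It follows from (5) that $z-Jy_k\in V_n(y_k)$ for every $n>k$. By uniqueness, $p(z)=y_k\in D(T)$. This proves (a).

A point of $D_\Lambda(U)$ has the form $p(z)$ with $\|z\|\le2\Lambda$. Fix $j$. By (4) and (6), the points $w_j$ lie in a set $D_N(T)$, with $N$ depending only on $j$ and $\Lambda$. By (6), the distance of $p(z)$ from this set is at most $C4^{-j}$. This proves (c).

*Step 4: proof of* (b). Fix $a\in A$. Choose $a_j\in D_{N_j}(T)$ with $\|a-a_j\|\le\delta_j/2$. We claim that every $v\in U_j(y)$ satisfies
$$\langle v,y-a\rangle\ge-2^{-j}(2\|a\|+3)\|y-a\|. \tag{9}$$
Write $v=x+\xi$ as in (3). Since $h(a)=c(a)$,
$$\langle\xi,y-a\rangle\ge2^{-j}\big(c(y)-c(a)+s\,\omega(y)\big)\ge-2^{1-j}\|a\|\,\|y-a\|+2^{-j}s\,\omega(y).$$
This gives (9) if $\|x\|\le3\cdot2^{-j}$.

Otherwise $s>0$, so that $2^{-j}\omega(y)\ge4^j(\delta_j-\|y-w\|)$. With $m=\max(\delta_j,\|y-w\|)$, (4) gives
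$$\langle x,y-w\rangle+2^{-j}s\,\omega(y)\ge m\|x\|.$$
Also, by monotonicity of $T$ and the choice of $a_j$,
$$\langle x,w-a_j\rangle\ge-\lambda_jN_j\|w-a_j\|\ge-2^{-j}\big(\|y-a\|+\tfrac32m\big),\qquad\langle x,a_j-a\rangle\ge-\tfrac12m\|x\|.$$
Adding these three inequalities, and using $\|x\|>3\cdot2^{-j}$, we find
$$\langle x,y-a\rangle+2^{-j}s\,\omega(y)\ge-2^{-j}\|y-a\|.$$
So (9) holds in this case too.

For the term $\mu_kb$ of (5), (7) gives
$$\langle\mu_kb,y_k-a\rangle\ge-\mu_kN_k\|y_k-a_k\|-4^k\delta_k,$$
and the right side tends to $0$ because $\mu_kN_k\le2^{1-k}$. Summing (9) over $j$ and passing to the limit, we obtain
$$\langle v,y-a\rangle\ge-M\|y-a\|\qquad(v\in U(y)),$$
where $M=3+2\sup_{a'\in A}\|a'\|$. By (A) and (D), the operator $U+(M+1)\,\partial\|\cdot-a\|$ has a zero. By the last inequality, that zero is $a$. Hence $U(a)$ contains a vector of norm at most $M+1$. ∎

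LEMMA 6. *If $T$ is maximal monotonic and $S$ is a countable union of closed sets accessible for $T$, then $D(T)\cup S$ is a range. It is variational if $T$ is a subdifferential.*

*Proof.* Let $\mathcal S$ be the family of closed accessible subsets of $D(T)\cup S$. It contains the sets $D_N(T)$, so countably many members cover $D(T)\cup S$. For nonempty $A\in\mathcal S$, a small positive multiple of the operator $U$ of Lemma 5 satisfies (i) and (ii) of Theorem 1. ∎

THEOREM 2. (Main Theorem) *Let $X$ and $Y$ be a conjugate pair of reflexive Banach spaces, let $R$ be the range of a maximal monotonic subset of $X\times Y$, and let $u\in Y$.*

(a) *If $u\in R^\circ$, then $u\in R$, and $R\setminus\{u\}$ is not a range.*

(b) *If $u\notin\overline R$, then $R\cup\{u\}$ is not a range.*

(c) *In every other case, each of $R\setminus\{u\}$ and $R\cup\{u\}$ is the range of a continuous monotonic function from $X$ to $Y$. These functions can be taken nonexpansive in Hilbert space. If $R$ is variational, they can be taken to be Fréchet differentials of convex functions.*

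*Proof.* Part (a) is Minty's theorem. By Lemma 2, $R$ is a relative neighborhood of $u$. So either $R\setminus\{u\}$ is empty, or $u\in(R\setminus\{u\})^\circ$; in the second case Lemma 2 shows that $R\setminus\{u\}$ is not a range. Part (b) holds because ranges are connected, by Lemma 1.

In (c), write $R=D(T)$, with $T$ a subdifferential if $R$ is variational. By Lemma 1 it is enough to show that the two sets are ranges, variational if $R$ is. For $R\cup\{u\}$ this is Lemma 6. For $R\setminus\{u\}$ we may assume $u\in R$, and we verify (2) with $Z=\{u\}$.

Suppose that (2) cannot be satisfied for some $N,\eta$. Enlarge $N$ so that $u\in D_N(T)$, and let $C$ be the closure of $K[D_N(T)]-u$. For every $a\in K[R]$ other than $u$,
$$\eta\,\frac{u-a}{\|u-a\|}\in C .$$
Indeed, otherwise separation from $C$, which contains $\theta$, would give $e$ with $\sup_{y\in C}\langle e,y\rangle\le\eta$ and $\langle e,u-a\rangle>\|u-a\|$. This is (2).

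Let $\Gamma$ be the closed convex cone generated by $R-u$. We have shown that
$$\{y\in-\Gamma:\ \|y\|\le\eta\}\subset C\subset\Gamma .$$
Thus $\Gamma$ is a closed subspace, $u+\Gamma$ is the smallest flat containing $R$, and $u+C$ is a neighborhood of $u$ in it. Lemma 2 gives $u\in R^\circ$, contrary to assumption. So Lemma 4 applies. ∎

**5. Generalizations of the main theorem.** The same lemmas allow many right-hand sides to be treated at once.

THEOREM 3. *Let $R$ be a nonempty subset of the reflexive space $Y$.*

(a) *If $R^\circ\ne\emptyset$, then $R$ is a range if and only if it is an $F_\sigma$ containing $R^\circ$. It is then a variational range.*

(b) *If $R$ is $\sigma$-compact and has a dense convex subset, it is a variational range.*

*Proof.* (a) Necessity follows from (C) and Lemma 2. For sufficiency, translate so that $\theta\in R^\circ$. Let $Y_0$ be the closed span of $R$, and $q$ the Minkowski functional of $R^\circ$, which is Lipschitz on $Y_0$. Put $\varphi=1/(1-q)$ on $R^\circ$ and $\varphi=+\infty$ elsewhere. This function is convex and lower-semicontinuous, and $D(\partial\varphi)=R^\circ$.

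If $y\in R$ and $0<t<1$, then $q((1-t)y)\le1-t$. So $\varphi$ has a subgradient at $(1-t)y$ of norm at most a constant times $t^{-2}$. Consequently every bounded subset of $R$ is accessible for $\partial\varphi$. Apply Lemma 6 with $S=R$.

(b) Choose a dense sequence in the convex subset. By the Corollary to Theorem 1, its convex hull is a variational range. This range is dense in $R$, so Lemma 6 applies with $S=R$. ∎

THEOREM 4. *Let $R$ be a range whose closure has nonempty interior relative to the smallest flat containing it. Let $Z$ be a compact subset of $\overline R\setminus R^\circ$, and let $S\subset Z$. Then $(R\setminus Z)\cup S$ is a range if and only if $S$ is an $F_\sigma$. It is then variational if $R$ is.*

In particular, if a monotonic equation is solvable for a dense set of right-hand sides but not for all, the theorem applies to every compact $Z\subset Y$.

*Proof.* Necessity follows from (C). If $R^\circ\ne\emptyset$, sufficiency follows from Theorem 3(a). So assume $R=D(T)$, $R^\circ=\emptyset$ and $Z\neq\emptyset$. After translation, $\overline R$ contains the ball of radius $r$ about $\theta$ in its closed span $Y_0$. This space is infinite-dimensional, since $R^\circ$ is empty.

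By Lemma 2, the closure of $K[D_n(T)]$ omits points of $Y_0$ of norm less than $1/n$. Hence there are $e_n\in X$, of norm $1$ on $Y_0$, with
$$\langle e_n,y\rangle\le1/n\qquad(y\in D_n(T)).$$
Then $\limsup\langle e_n,y\rangle\le0$ on $\overline R$, which contains a ball of $Y_0$ about $\theta$. So $e_n\to0$ pointwise on $Y_0$, and uniformly on $Z$.

Choose $a_n\in R$ with $\|a_n\|\le2r$ and $\langle e_n,a_n\rangle\le-r/2$. Put $\rho=2r+\max_Z\|z\|$. For large $n$ and all $z\in Z$,
$$\langle e_n,z-a_n\rangle\ge r/4,\qquad\|z-a_n\|\le\rho .$$
Given $N$ and $\eta$, (2) therefore holds with $e=(4\rho/r)e_n$ and $a=a_n$ once $n$ is large. By Lemma 4, $R\setminus Z$ is a range, variational if $T$ is a subdifferential.

The convex set $\overline R$ has interior in $Y_0$, so the compact set $Z$ is nowhere dense in it. Thus $R\setminus Z$ is still dense in $\overline R$. Since $S$ is $\sigma$-compact, Lemma 6 completes the proof. ∎

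REMARK 1. A value can be removed while a prescribed bounded part of the graph is hardly moved. Let $u\in R\setminus R^\circ$. Let $A$ be a nonempty bounded subset of the original monotonic set, whose second coordinates stay a positive distance from $u$. In the proof of Lemma 4, preassign the closure of the set of these second coordinates, and let $U$ be the resulting operator. For large $L$ and any $\varepsilon>0$, put
$$f=(T^L+\varepsilon U+\varepsilon J)^{-1}.$$
This function is continuous and monotonic, with range $R\setminus\{u\}$, and it is a differential if $T$ is a subdifferential. By (T1), for each $(x,y)\in A$ the equation $f(x')=y$ has a solution with $\|x'-x\|\le\varepsilon(1+\|y\|)$.

REMARK 2. We also obtain the exact intermediate-value theorem for an arbitrary nonempty set $S$ of known values and a point $u\notin S$. *Every continuous monotonic function whose range contains $S$ takes the value $u$ if and only if, whenever $S$ is the union of an increasing sequence $S_j$, the point $u$ is interior in $Y$ to the closed convex hull $C_j$ of some $S_j$.*

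For sufficiency, apply Lemma 2 to $S_j=S\cap D_j(T)$. If the condition fails, $C=\bigcup C_j$ is a variational range by the Corollary to Theorem 1. If $u\notin C^\circ$, then $C\setminus\{u\}$ is a variational range containing $S$. If $u\in C^\circ$, the Baire argument of Lemma 2 shows that $C$ lies in a closed hyperplane through $u$; we then remove $u$ from a closed half-space bounded by that hyperplane.

The condition is a one-sided form of the "thickness" of Kadets and Fonf, which plays the corresponding role for surjectivity of linear operators (see [7]).

REMARK 3. The hypothesis on $\overline R$ in Theorem 4 cannot be dropped. The cube $\{y\in\ell^2:|y_i|\le1/i\}$ is a range with $R^\circ=\emptyset$, but removing its compact section $y_1=0$ disconnects it.

Nor can "$\sigma$-compact" be replaced by "$F_\sigma$" in Theorem 3(b). If $Y$ is infinite-dimensional, $Y\setminus\{\theta\}$ contains a dense convex set, namely the set where a discontinuous linear functional is positive. By Lemma 2 it is not a range.

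We do not have an intrinsic description of all ranges with $R^\circ=\emptyset$.

**6. An application.** Let $Q$ be a compact, injective, positive self-adjoint operator on an infinite-dimensional Hilbert space $H$. Give $V=Q(H)$ the complete norm $\|Qx\|_V=\|x\|$. For example, if $Q$ is the Green's operator of $-d^2/dt^2$ with Dirichlet conditions in $L^2(0,1)$, then $V=H^2\cap H^1_0$. One might hope to apply Minty's theorem to functions with values in $V$, taking the interior in the norm of $V$. This fails even for variational equations.

THEOREM 5. *There are a convex function on $H$ with nonexpansive Fréchet differential $f$, and a bounded set $B\subset H$, such that*

(i) *$\theta$ is interior to $K[f(B)]$ in the Banach space $V$;*

(ii) *$\langle x,f(x)\rangle$ is bounded on $B$;*

(iii) *$f(x)=u$ is solvable if and only if $u\in V$ and $u\ne\theta$.*

*Proof.* The subspace $V$ is a variational range. It is dense and proper, so $V^\circ=\emptyset$. Fix a unit vector $x_0$ and put $r=\frac12\|Qx_0\|$. Apply Remark 1 with $T=Q^{-1}$, $u=\theta$, $\varepsilon=1$ and
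$$A=\{(x,Qx):\ \|x\|\le2,\ \|Qx\|\ge r\}.$$
We obtain $f$ satisfying (iii), and a bounded set $B$ such that $f(B)$ is the set of second coordinates of $A$. Then (ii) holds. If $\|x\|\le\min(1,r/\|Q\|)$, both $Q(x+x_0)$ and $Q(x-x_0)$ belong to $f(B)$. Their midpoint is $Qx$, which proves (i). ∎

Theorem 3(b) gives examples of another kind. The step functions form a $\sigma$-compact subspace of $L^2(0,1)$. Hence there is a proper lower-semicontinuous convex function $\varphi$ such that the minimizer of $\frac12\|y-x\|^2+\varphi(y)$ is a step function for every datum $x$, and every step function occurs in this way. The same is true of the polynomials and, by Theorem 2, of the nonzero polynomials.

REFERENCES

1. C. Bessaga, *Every infinite-dimensional Hilbert space is diffeomorphic with its unit sphere*, Bull. Acad. Polon. Sci., **14** (1966), 27–31.
2. S. Fitzpatrick and R. R. Phelps, *Bounded approximants to monotone operators on Banach spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire, **9** (1992), 573–595.
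3. V. L. Klee, *Convex bodies and periodic homeomorphisms in Hilbert space*, Trans. Amer. Math. Soc., **74** (1953), 10–43.
4. G. J. Minty, *On the maximal domain of a 'monotone' function*, Michigan Math. J., **8** (1961), 135–137.
5. ———, *On the solvability of nonlinear functional equations of 'monotonic' type*, Pacific J. Math., **14** (1964), 249–255.
6. S. M. Moffat, W. M. Moursi and X. Wang, *Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions*, Math. Program., **160** (2016), 193–223.
7. O. Nygaard, *Boundedness and surjectivity in normed spaces*, Int. J. Math. Math. Sci., **32** (2002), 149–165.
8. R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J., **16** (1969), 397–407.
9. ———, *On the virtual convexity of the domain and range of a nonlinear maximal monotone operator*, Math. Ann., **185** (1970), 81–90.
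10. ———, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., **149** (1970), 75–88.
11. ———, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math., **33** (1970), 209–216.
12. ———, *Convex Analysis*, Princeton University Press, 1970.
13. S. L. Troyanski, *On locally uniformly convex and differentiable norms in certain non-separable Banach spaces*, Studia Math., **37** (1971), 173–180.
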